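# On the Size of the Regularization in Polynomial Interior-Point Methods for Conic Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Burer proved global convergence of an interior-point method that treats free variables by the regularization of Mészáros, and asked for a simple update of the regularization parameter $\delta$ that admits a polynomial bound. We give such an update, and show that it keeps $\delta$ large. If the problem has a primal-dual solution and the cone has a barrier with parameter $\nu$, the method reaches accuracy $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps, with logarithmic dependence on the distance to a solution. The starting point must be nearly centered and satisfy the equations that are not regularized. Although the update uses no information about the solutions, $\delta$ never falls below the smaller of $0.8$ times its initial value and one tenth of an error-bound constant along the iterates. When only the free variables are regularized, $\delta$ therefore stays bounded away from zero on linear programs and on strictly complementary symmetric-cone programs. Under growth of order $q\ge2$ it is at least of order $e^{1-2/q}$, where $e$ is the best objective error so far. For $q=2,4,8,\dots$, this order cannot be improved by linearly convergent regularized methods that stay in a wide neighborhood and do not extrapolate the proximal center.

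**Keywords:** Path-following algorithm, semidefinite programming, free variables, regularization, iteration complexity, error bounds.

## 1 Introduction

Conic linear optimization includes linear programming (LP), second-order cone programming and semidefinite programming (SDP). Many of its models contain variables that are not restricted to the cone. They lead to the primal problem

$$\min\{c^Tx+g^Tz:\ Ax+Ez=b,\ x\in K\}\tag{1}$$

and its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ E^Ty=g,\ s\in K^*\}.\tag{2}$$

Here $K\subset\Re^n$ is a closed, convex, pointed cone with nonempty interior, and $K^*$ is its dual. By a *solution* we mean a feasible point $(x,z,y,s)$ with $x^Ts=0$.

The free variable $z$ makes the reduced Newton system of an interior-point method (IPM) indefinite. Mészáros (1998) restores definiteness by a perturbation of size $\delta>0$. The linear algebra benefits from a large $\delta$, while a small $\delta$ keeps the step close to Newton's. Earlier analyses resolve this conflict in three ways:

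- The error caused by $\delta$ is tested at each iteration. Anjos and Burer (2007) prove global convergence of such a method, without an iteration bound. They leave open whether an easily implemented update can yield a polynomial one.
- The value of $\delta$ is tied to the barrier parameter $\mu$. Pougkakiotis and Gondzio (2021, 2022) obtain $O(n^4\log(1/\varepsilon))$ iterations in this way, but $\delta$ vanishes as fast as $\mu$.
- The value of $\delta$ is fixed, and an IPM solves a sequence of proximal subproblems (Cipolla and Gondzio, 2023). The polynomial bound of Cipolla et al. (2024) concerns a single subproblem.

In this paper, we give a closed-form update that needs one factorization and one solve per iteration. For a problem that has a solution, and from a suitable starting point, it needs $O(\sqrt\nu\log(1/\varepsilon))$ iterations. This is the order of the classical short-step method without regularization.

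The update also finds out how much regularization the instance tolerates. Suppose that only $z$ is regularized. Let $e_j$ be the primal objective error at iteration $j$, and let $d_j$ be the distance from $z^j$ to the set of optimal $z$. We prove that

$$\delta_{k+1}\ \ge\ \min\Big\{0.8\,\delta_1,\ \frac1{10}\min_{j\le k}\frac{e_j}{d_j^2}\Big\},$$

although the algorithm knows neither $e_j$ nor $d_j$. In particular, $\delta_k$ stays bounded away from zero on every strictly complementary SDP. To our knowledge, no earlier regularized IPM combines such a guarantee with a polynomial bound on the total number of Newton steps.

### 1.1 Some remarks

First, our algorithm uses the coefficient matrix of Anjos and Burer, but its neighborhood and right-hand side differ from theirs. We do not prove that their algorithm is polynomial. Section 6 shows that their neighborhood can force a much smaller $\delta$ than ours.

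Second, our bounds count Newton steps in exact arithmetic. The method takes short steps, its constants are not optimized, and we report no computations.

Finally, the ratio $e_j/d_j^2$ can be tiny on a badly conditioned instance. This weakens the lower bound on $\delta_k$, but it does not enter the iteration bound.

### 1.2 Structure of this paper

Section 2 sets up the regularized Newton step, and Section 3 reviews earlier convergence results. Section 4 contains the algorithm and the main theorem. Section 5 applies the theorem to specific problem classes, and Section 6 shows that the resulting order of $\delta_k$ is sharp within a class of methods. Section 7 lists open questions.

## 2 The Regularized Path-Following Framework

Define the residuals

$$r_x:=c-A^Ty-s,\qquad r_z:=g-E^Ty,\qquad r_y:=Ax+Ez-b.$$

We treat two modes together. In each, $v$ denotes the regularized variables and $r$ the corresponding residual.

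- **Partial mode.** Here $v:=z$ and $r:=r_z$. All points satisfy $r_x=0$ and $r_y=0$, and $(A\ \ E)$ has full row rank. This covers the setting of Anjos and Burer, and $E$ may have dependent columns.
- **Full mode.** Here $v:=(x,z,y)$ and $r:=(r_x,r_z,r_y)$. There is no rank assumption.

Let $V^*$ be the set of $v$-components of solutions. It is convex and may be empty. In either mode, expanding the residuals shows that any two points satisfy

$$(x-x')^T(s-s')+(v-v')^T(r-r')=0.\tag{3}$$

If the second point is a solution, this becomes

$$r^T(v-v^*)=x^Ts^*+s^Tx^*-x^Ts.\tag{4}$$

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, so that $\nu\ge1$. Write $\|u\|_x:=(u^T\nabla^2F(x)u)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts for $x\in\operatorname{int}K$ (Nesterov and Nemirovskii, 1994; Renegar, 2001).

**(F1)** $x^T\nabla F(x)=-\nu$ and $\|x\|_x=\|\nabla F(x)\|_x^*=\sqrt\nu$.

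**(F2)** If $\|s+\nabla F(x)\|_x^*<1$, then $s\in\operatorname{int}K^*$.

**(F3)** If $\lambda:=\|\Delta x\|_x<1$, then $x+\Delta x\in\operatorname{int}K$, $\|u\|^*_{x+\Delta x}\le\|u\|_x^*/(1-\lambda)$ for all $u$, and
$$\|\nabla F(x+\Delta x)-\nabla F(x)-\nabla^2F(x)\Delta x\|_x^*\le\lambda^2/(1-\lambda).$$

For $\mu,\delta>0$, the neighborhood $\mathcal N(\mu,\delta)$ consists of the points with

$$x\in\operatorname{int}K,\qquad \|s/\mu+\nabla F(x)\|_x^*\le0.01,\qquad \|r\|\le4.1\sqrt{\nu\mu\delta}.\tag{5}$$

By (F1) and (F2), these points satisfy

$$s\in\operatorname{int}K^*,\qquad x^Ts\le1.01\,\nu\mu.\tag{6}$$

A symmetric matrix $H$ is an *admissible scaling* at such a point if

$$0.99\,\mu\nabla^2F(x)\preceq H\preceq1.01\,\mu\nabla^2F(x).$$

The choice $H=\mu\nabla^2F(x)$ is always admissible. For LP, let $F(x)=-\sum_iw_i\log x_i$ with all $w_i\ge1$. Then (5) gives $|x_is_i/(\mu w_i)-1|\le0.01$, so the usual scaling $H=\operatorname{Diag}(x)^{-1}\operatorname{Diag}(s)$ is admissible.

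Given new parameters $\mu_+,\delta_+>0$ and $\alpha\in[0,1]$, the *regularized step* solves

$$\Delta r=-\alpha r-\delta_+\Delta v,\tag{7a}$$

$$\Delta s+H\Delta x=-s-\mu_+\nabla F(x).\tag{7b}$$

Here $\Delta r$ is the change in $r$, which is linear in the step. In partial mode we also require $\Delta r_x=0$ and $\Delta r_y=0$, and (7a) is the equation of Mészáros, $E^T\Delta y-\delta_+\Delta z=\alpha r$.

Eliminating $\Delta s$, $\Delta x$ and $\Delta z$ leaves a system for $\Delta y$. Its matrix is

$$AH^{-1}A^T+\delta_+^{-1}EE^T\qquad\text{or}\qquad A(H+\delta_+I)^{-1}A^T+\delta_+^{-1}EE^T+\delta_+I$$

in partial and full mode, respectively. Both are positive definite, so the step is unique and requires one Cholesky factorization.

To each point we attach the *center* $\bar v:=v+r/\delta$. The relation $r=\delta(\bar v-v)$ is the stationarity condition of a proximal subproblem centered at $\bar v$. By (7a), the center after the step is

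$$\bar v_+=v+(1-\alpha)\frac{\delta}{\delta_+}(\bar v-v).\tag{8}$$

Thus the parameters alone determine how the center moves.

### 2.1 Starting points

The last condition in (5) holds whenever $\delta_1\ge\|r^1\|^2/(16\nu\mu_1)$. It therefore only asks that $\delta_1$ be large enough.

In full mode, we may choose any $x^1\in\operatorname{int}K$, any $z^1$, $y^1$ and $\mu_1>0$, and set $s^1:=-\mu_1\nabla F(x^1)$.

In partial mode, a nearly centered point with $r_x=0$ and $r_y=0$ must be supplied. For LP, every starting point allowed by Anjos and Burer qualifies. Their point is positive and satisfies $x_i^1s_i^1\ge\mu_1:=\gamma(x^1)^Ts^1/n$ for some $\gamma\in(0,1)$. With $w_i:=x_i^1s_i^1/\mu_1\ge1$, it is exactly centered for the weighted barrier above, and $\nu=\sum_iw_i=n/\gamma$. This use of weights is classical; see Jansen et al. (1996).

## 3 Earlier Convergence Results

Anjos and Burer state their analysis for LP in partial mode. They assume that $A$ has full row rank, that $E$ has full column rank, and that both problems have interior feasible points. With $\hat\mu:=x^Ts/n$, their iterates satisfy

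$$x_is_i\ge\gamma\hat\mu\quad(i=1,\dots,n),\qquad\|r\|\le\beta\hat\mu.\tag{9}$$

An inner loop lowers $\delta$ and refactors the matrix until $\delta\|\Delta z\|$ is at most a fixed fraction of $\beta\hat\mu$. Adapting the argument of Kojima et al. (1993), they obtain the following.

**Theorem 3.1 (Anjos and Burer (2007), Theorem 5.1).** *For any $\varepsilon,\omega>0$, after finitely many iterations their algorithm produces a point satisfying (9) with $\hat\mu\le\varepsilon$ or $\|(x,s)\|_1\ge\omega$.*

The theorem bounds neither the number of iterations nor the decay of $\delta$.

One can also regard the regularized step as an inexact Newton step and apply polynomial analyses such as that of Zhou and Toh (2004). These prescribe a tolerance for the error $\delta\Delta z$, and do not tell us how large $\delta$ can be kept.

The proximal interpretation goes back to Rockafellar (1976), and was developed for IPMs by Friedlander and Orban (2012). The polynomial result closest to ours is that of Pougkakiotis and Gondzio (2021, 2022). They take $\delta=\mu$, and move the center when a residual test is passed. Their analysis allows a wider neighborhood than ours and, for SDP, inexact solves. Cummins et al. (2026) also set the regularization equal to the barrier parameter, within a homogeneous embedding.

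We borrow two classical arguments. One is short-step analysis in the local norm of a barrier (Nesterov and Nemirovskii, 1994). The other is that proximal iterations approach the solution set monotonically, at a rate governed by error bounds (Rockafellar, 1976; Luque, 1984; Li and Mordukhovich, 2012). Our contribution is a coupling of $\mu$, $\delta$ and the center under which both arguments apply at every Newton step.

## 4 Polynomial Convergence with Large Regularization

Set

$$\theta:=\frac1{100\sqrt\nu},\qquad\sigma:=1-\theta,\qquad L_k:=\sqrt{\frac{\nu\mu_k}{\delta_k}},\qquad\rho_k:=\frac{\|r^k\|}{\sqrt{\nu\mu_k\delta_k}}.$$

Note that $\theta\le0.01$, $\|r^k\|=\rho_k\delta_kL_k$ and $\|\bar v^k-v^k\|=\rho_kL_k$. So $\rho_k$ measures how far the center lags behind the iterate, in units of $L_k$. When the lag is small, we decrease $\mu$ and let $\delta$ grow. When it is large, we decrease $\delta$ and *increase* $\mu$.

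---

**Algorithm 1** Path-Following Algorithm with Self-Tuning Regularization

Let $\varepsilon>0$, $\omega\in(0,\infty]$, $\mu_1,\delta_1>0$ and $(x^1,z^1,y^1,s^1)\in\mathcal N(\mu_1,\delta_1)$ be given. For $k=1,2,\dots$:

1. If $(x^k)^Ts^k\le\varepsilon$ and $\|r^k\|\le\varepsilon$, stop.
2. If $L_k>L_1+\omega$, stop.
3. If $\rho_k\le4$ (*advance*), set $\mu_{k+1}:=\sigma\mu_k$ and $\delta_{k+1}:=\min\{\delta_1,\sigma^{-1/6}\delta_k\}$. Otherwise (*retreat*), set $\mu_{k+1}:=\sigma^{-2}\mu_k$ and $\delta_{k+1}:=\sigma\delta_k$.
4. Set $\alpha_k:=1-\sigma\delta_{k+1}/\delta_k$. Solve (7) with $(\mu_+,\delta_+,\alpha)=(\mu_{k+1},\delta_{k+1},\alpha_k)$ and any admissible scaling, and take the full step.

---

We always have $\delta_k\le\delta_1$, so an advance never decreases $\delta$. Hence $0<\alpha_k\le\theta$ in an advance, and $0<\alpha_k\le2\theta$ in a retreat. By (8), in both cases

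$$\bar v^{k+1}=\sigma\bar v^k+\theta v^k.\tag{10}$$

Let $d_k:=\operatorname{dist}(v^k,V^*)$. For $a>0$, call iterate $k$ *$a$-regular* if it satisfies the error bound

$$d_k\le\frac{\|r^k\|}{a}+\sqrt{\frac{(x^k)^Ts^k}{a}}.\tag{11}$$

**Theorem 4.1.** *In either mode, Algorithm 1 is well defined. Let $R:=\operatorname{dist}(\bar v^1,V^*)$, with $R=\infty$ if there is no solution, and let $\hat\varepsilon:=\min\{\varepsilon/2,\ \varepsilon^2/(17\delta_1)\}$.*

*(a) If $\min\{R,\omega\}<\infty$, the algorithm stops after at most*

$$1+800\sqrt\nu\,\log^+\!\Bigg(\frac{\nu\mu_1}{\hat\varepsilon}\Big(1+\frac{\min\{R,\omega\}}{L_1}\Big)^{3/2}\Bigg)$$

*Newton steps, where $\log^+:=\max\{\log,0\}$. If it stops in line 2, then $R>\omega$.*

*For the remaining statements, suppose that a solution exists and omit the stopping tests.*

*(b) The sequence $v^k$ converges to a point of $V^*$, and $\delta_k/\mu_k\to\infty$.*

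*(c) If iterates $1,\dots,k$ are $a$-regular, then*

$$\delta_{k+1}\ge\min\{0.8\,\delta_1,\ a/10\}.\tag{12}$$

*If all but finitely many iterates are $a$-regular, then (12) holds for all large $k$. If in addition $a\ge8\delta_1$, then $\delta_k=\delta_1$ for all large $k$.*

Under the hypotheses of Theorem 3.1 a solution exists, so we may take $\omega=\infty$. By Section 2.1, part (a) then gives $O(\sqrt{n/\gamma}\,\log(1/\varepsilon))$ steps from the same starting points, with no second alternative.

The proof rests on three lemmas. We state them, deduce the theorem, and prove them in Sections 4.1–4.3.

**Lemma 4.2.** *Iterate $k$ lies in $\mathcal N(\mu_k,\delta_k)$ for every $k$.*

**Lemma 4.3.** *Let $v^*\in V^*$ and $\Psi_k:=\|\bar v^k-v^*\|^2+3L_k^2$. Then*

$$\|v^k-v^*\|^2\le\|\bar v^k-v^*\|^2+(2.02-\rho_k^2)L_k^2\le\Psi_k,\tag{13}$$

$$\Psi_{k+1}\le\Psi_k-0.9\,\theta L_k^2.\tag{14}$$

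**Lemma 4.4.** *Suppose that $V^*\ne\emptyset$. Call an index $j$ low if iterate $j$ is $a$-regular and $\delta_j\le a/8$. A run of consecutive low indices contains at most $B:=1+0.1625/\theta$ retreats.*

*Proof of Theorem 4.1.* The algorithm is well defined by Lemma 4.2.

(a) If $V^*\ne\emptyset$, then (14) gives $3L_k^2\le R^2+3L_1^2$. Hence $L_k\le L_1+R$ in all cases, and a stop in line 2 implies $R>\omega$.

The product $\mu\delta^3$ is multiplied by at most $\sigma^{1/2}$ in an advance, and by $\sigma$ in a retreat. Since $\mu_k\delta_k^3=\nu^3\mu_k^4/L_k^6$, we obtain

$$\mu_k\le\mu_1(L_k/L_1)^{3/2}\,\sigma^{(k-1)/8}.\tag{15}$$

Suppose that step $k$ is taken. Then $L_k\le L_1+\min\{R,\omega\}$. Also $\nu\mu_k>\hat\varepsilon$, since otherwise (5), (6) and $\delta_k\le\delta_1$ would cause a stop in line 1. Substituting both bounds into (15) and using $\sigma\le\exp(-\theta)$ proves the claim.

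(b) Summing (14) shows that $L_k\to0$, which means $\delta_k/\mu_k\to\infty$. It also follows that

$$(x^k)^Ts^k\le1.01\,\delta_1L_k^2\to0,\qquad\|r^k\|\le4.1\,\delta_1L_k\to0.$$

By (13) and (14), $v^k$ is bounded. We claim that it has a cluster point in $V^*$.

In full mode, $s^k=c-A^Ty^k-r_x^k$ is bounded too, and every cluster point of the iterates is a solution.

In partial mode, let $e_k$ be the primal objective error. Primal feasibility gives $e_k=(x^k)^Ts^*$ for every solution. So (4) yields

$$0\le e_k\le(x^k)^Ts^k+\|r^k\|\,d_k,\tag{16}$$

and $e_k\to0$. Moreover,

$$(s^1)^Tx^k=(c^Tx^k+g^Tz^k)-g^Tz^k-(y^1)^T(b-Ez^k)$$

is bounded. As $s^1\in\operatorname{int}K^*$, the sequence $x^k$ is bounded. Every cluster point of $(x^k,z^k)$ is primal optimal, and forms a solution together with $(y^*,s^*)$. This proves the claim.

Now take this cluster point as $v^*$. Since $\|\bar v^k-v^k\|\le4.1L_k\to0$, the nonincreasing sequence $\Psi_k$ has a subsequence tending to zero. By (13), $v^k\to v^*$.

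(c) Since $\sigma^{1/\theta}\ge0.99^{100}>0.366$, we have

$$\sigma^{B+1}\ge0.98\cdot0.366^{0.1625}>0.8.$$

Suppose that iterates $1,\dots,k$ are $a$-regular. If $k$ is not low, then $\delta_{k+1}\ge\sigma\delta_k>a/10$. Otherwise, let $i$ be the first index of the maximal run of low indices ending at $k$. Either $i=1$, or $\delta_i\ge\sigma\delta_{i-1}>\sigma a/8$. Only retreats decrease $\delta$, so Lemma 4.4 gives

$$\delta_{k+1}\ge\sigma^B\delta_i\ge\sigma^{B+1}\min\{\delta_1,a/8\}.$$

This proves (12).

Next suppose that all iterates from $j_0$ on are $a$-regular. If some $j_1\ge j_0$ is not low, the same argument proves (12) for every $k\ge j_1$. If every $j\ge j_0$ is low, there are finitely many retreats by Lemma 4.4. After the last one, $\delta_k$ grows geometrically until it reaches $\delta_1$, where it stays. This second case necessarily occurs when $a\ge8\delta_1$. ∎

### 4.1 Proof of Lemma 4.2

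We argue by induction, dropping the index $k$ and marking the next iterate by $+$. Put

$$\psi:=\frac{s}{\mu_+}+\nabla F(x),\qquad\lambda:=\|\Delta x\|_x,\qquad u:=\sqrt{\frac{\delta_+}{\mu_+}}\,\Delta v,\qquad\xi:=\frac{\alpha r}{\sqrt{\mu_+\delta_+}}.$$

The ratio $\mu/\mu_+$ is $1/\sigma$ or $\sigma^2$. In both cases,

$$0.97\,\nabla^2F(x)\preceq H/\mu_+\preceq1.03\,\nabla^2F(x),\tag{17}$$

and, by (5) and (F1),

$$\|\psi\|_x^*\le0.01\,\frac{\mu}{\mu_+}+\Big|1-\frac{\mu}{\mu_+}\Big|\sqrt\nu\le0.03.$$

In an advance, $\mu_+\delta_+\ge\sigma\mu\delta$, so $\|\xi\|\le4\theta\sqrt{\nu/\sigma}$. In a retreat, $\mu_+\delta_+=\mu\delta/\sigma$, so $\|\xi\|\le8.2\,\theta\sqrt\nu$. Thus $\|\xi\|\le0.082$ in both cases.

By (3) and (7a),

$$\Delta x^T\Delta s=\delta_+\|\Delta v\|^2+\alpha r^T\Delta v=\mu_+(\|u\|^2+\xi^Tu).$$

Take the inner product of (7b) with $\Delta x/\mu_+$, use (17), and complete the square. This gives

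$$\|u+\xi/2\|^2+0.97\lambda^2-0.03\lambda\le\|\xi\|^2/4.\tag{18}$$

**Centrality.** Dropping the first term of (18) yields

$$\lambda\le\frac{0.03}{0.97}+\frac{0.082}{2\sqrt{0.97}}<0.073.$$

Hence $x_+\in\operatorname{int}K$. By (7b),

$$\frac{s_+}{\mu_+}+\nabla F(x_+)=\big[\nabla F(x_+)-\nabla F(x)-\nabla^2F(x)\Delta x\big]+\Big[\nabla^2F(x)-\frac{H}{\mu_+}\Big]\Delta x.$$

By (F3) and (17), the dual norm of this vector at $x_+$ is at most

$$\frac1{1-\lambda}\Big(\frac{\lambda^2}{1-\lambda}+0.03\lambda\Big)<0.009.$$

**Residual.** We have $0.03\lambda-0.97\lambda^2\le0.0153^2$ for all $\lambda$. So (18) gives $\|u+\xi/2\|\le\|\xi\|/2+0.0153$. Equation (7a) can be written as

$$r_+=(1-\alpha/2)\,r-\sqrt{\mu_+\delta_+}\,(u+\xi/2).$$

Therefore $\|r_+\|\le\|r\|+0.0153\sqrt{\mu_+\delta_+}$, that is,

$$\rho_+\le\rho\sqrt{\frac{\mu\delta}{\mu_+\delta_+}}+1.53\,\theta.$$

In an advance, $\rho_+\le4/\sqrt{0.99}+0.0153<4.1$. In a retreat, $\rho>4$, and so

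$$\rho_+\le(1-\theta/2)\rho+1.53\,\theta<\rho\le4.1.\qquad∎$$

### 4.2 Proof of Lemma 4.3

By (4) and (6), $r^T(v-v^*)\ge-x^Ts\ge-1.01\,\delta L^2$. Consequently,

$$\|\bar v-v^*\|^2=\|v-v^*\|^2+\frac2\delta\,r^T(v-v^*)+\rho^2L^2\ge\|v-v^*\|^2+(\rho^2-2.02)L^2,$$

which proves (13). By (10), convexity and (13),

$$\|\bar v_+-v^*\|^2\le\sigma\|\bar v-v^*\|^2+\theta\|v-v^*\|^2\le\|\bar v-v^*\|^2+\theta(2.02-\rho^2)L^2.$$

In an advance, $L_+^2\le\sigma L^2$, so

$$\Psi_+-\Psi\le(2.02-3)\,\theta L^2.$$

In a retreat, $\rho^2>16$ and $L_+^2=\sigma^{-3}L^2\le(1+3.1\theta)L^2$, so

$$\Psi_+-\Psi\le(2.02-16+9.3)\,\theta L^2.$$

Both bounds imply (14). ∎

### 4.3 Proof of Lemma 4.4

Let $\phi_j:=\operatorname{dist}(\bar v^j,V^*)/L_j$. We show that a retreat requires a large $\phi_j$, and that $\phi_j$ cannot stay large during a run.

If step $j$ is a retreat, then (13) gives $\phi_j^2\ge16-2.02$. Hence $\phi_j>3.7$.

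If $j$ is low, then (11), (5) and (6) give

$$\frac{d_j}{L_j}\le4.1\,\frac{\delta_j}{a}+\sqrt{1.01\,\frac{\delta_j}{a}}\le0.9.$$

In particular, $\phi_j\le\rho_j+d_j/L_j\le5$. The distance to the convex set $V^*$ is a convex function, so (10) yields

$$\operatorname{dist}(\bar v^{j+1},V^*)\le(\sigma\phi_j+0.9\,\theta)L_j.$$

In an advance from a low index, $L_{j+1}\ge\sigma^{7/12}L_j$. Therefore

$$\phi_{j+1}\le\sigma^{5/12}\phi_j+0.91\,\theta\le\Big(1-\frac{5\theta}{12}\Big)\phi_j+0.91\,\theta\le\max\{\phi_j,\,3.7\}.$$

In a retreat from a low index, $L_{j+1}=\sigma^{-3/2}L_j$. Since $\sigma^{5/2}\le1-2.45\theta$ and $\phi_j>3.7$,

$$\phi_{j+1}\le\sigma^{5/2}\phi_j+0.9\,\theta\le\phi_j-8\theta.$$

Thus $\max\{\phi_j,3.7\}$ starts the run at a value of at most $5$ and never increases during it. Once it equals $3.7$, the run contains no further retreat. Every retreat except possibly the last therefore lowers it by at least $8\theta$. The number of retreats is at most $1+1.3/(8\theta)=B$. ∎

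## 5 The Regularization on Specific Problem Classes

We now verify (11) from properties of the instance. Write $\bar e_k:=\min_{j\le k}e_j$, where $e_j$ is the primal objective error in partial mode.

For symmetric cones we need one definition and one known result. Let $\mathcal L$ be an affine space that meets $K$. A facial reduction step replaces a face $\mathcal F$ by $\mathcal F\cap u^\perp$, where $u\in\mathcal F^*$ is orthogonal to every point of $\mathcal L$. The *singularity degree* is the least number of steps that lead from $K$ to a face whose relative interior meets $\mathcal L$.

Suppose that $K$ is symmetric and this degree is at most $\ell$. Then for each bounded subset of $K$ there is a constant $C$ such that, on that subset,

$$\operatorname{dist}(x,K\cap\mathcal L)\le C\operatorname{dist}(x,\mathcal L)^{2^{-\ell}}.\tag{19}$$

This is due to Sturm (2000) for SDP and to Lourenço (2021) for symmetric cones. We apply it to

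$$\mathcal L:=\{x:\ b-Ax\in\operatorname{range}E,\ x^Ts^*=0\},$$

for which $K\cap\mathcal L$ is the set of optimal $x$.

**Corollary 5.1.** *Suppose that a solution exists, and run Algorithm 1 in partial mode without its stopping tests.*

*(i) For every $k$, reading terms with $d_j=0$ as $+\infty$,*

$$\delta_{k+1}\ge\min\Big\{0.8\,\delta_1,\ \frac1{10}\min_{j\le k}\frac{e_j}{d_j^2}\Big\}.$$

*(ii) If the iterates satisfy the growth condition $e_j\ge\kappa d_j^{\,q}$ with $\kappa>0$ and $q\ge2$, then*

$$\delta_{k+1}\ge\min\Big\{0.8\,\delta_1,\ \frac1{10}\,\kappa^{2/q}\,\bar e_k^{\,1-2/q}\Big\}.$$

*(iii) If $K$ is symmetric and $\mathcal L$ has singularity degree at most $\ell\ge1$, then (ii) applies with $q=2^\ell$ and some $\kappa>0$. In particular, $\inf_k\delta_k>0$ if some solution is strictly complementary, that is, $x^*+s^*\in\operatorname{int}K$.*

*(iv) If $K=\Re^n_+$, then $\delta_k=\delta_1$ for all large $k$. For this cone, $\inf_k\delta_k>0$ in full mode as well.*

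*Proof.* (i) If $a\,d_j^2\le e_j$, then (16) gives

$$a\,d_j^2\le(x^j)^Ts^j+\|r^j\|\,d_j.$$

Solving this quadratic inequality yields (11). Now apply Theorem 4.1(c).

(ii) We have $d_j^2\le(e_j/\kappa)^{2/q}$, so $e_j/d_j^2\ge\kappa^{2/q}e_j^{1-2/q}$. Apply (i).

(iii) The sequence $x^j$ is bounded, by the proof of Theorem 4.1(b). It satisfies all the equations of $\mathcal L$ except the last, whose residual is $e_j$. Hence $\operatorname{dist}(x^j,\mathcal L)=O(e_j)$. By (19), there is $\hat x^j\in K\cap\mathcal L$ with $\|x^j-\hat x^j\|=O(e_j^{1/q})$.

Let $E^\dagger$ be the pseudoinverse of $E$, and put $\hat z^j:=z^j+E^\dagger A(x^j-\hat x^j)$. Since $A(x^j-\hat x^j)\in\operatorname{range}E$, the pair $(\hat x^j,\hat z^j)$ is feasible, and hence optimal. Thus $d_j=O(e_j^{1/q})$.

Under strict complementarity, $x^*$ lies in the relative interior of $K\cap(s^*)^\perp$. One step with $u=s^*$ suffices, so we may take $\ell=1$ and $q=2$.

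(iv) The bound of Hoffman (1952) says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

In partial mode, apply it to the primal optimal set to get $d_j\le Ce_j$. Since $d_j\to0$, we have $e_j/d_j^2\to\infty$. As in (i), all large iterates are $8\delta_1$-regular, and Theorem 4.1(c) applies.

In full mode, fix a solution. By (4), the solution set is the polyhedron given by $r=0$, $x\ge0$, $s\ge0$ and $x^Ts^*+s^Tx^*\le0$. Hoffman's bound and (4) give

$$d_j\le C\big(\|r^j\|+(x^j)^Ts^j+\|r^j\|\,\|v^j-v^*\|\big).$$

Both $v^j$ and $(x^j)^Ts^j$ are bounded. So (11) holds for all $j$ with a single $a>0$, and (12) applies. ∎

## 6 Limits on the Size of the Regularization

We show that the exponent in Corollary 5.1(ii) is sharp within a natural class of methods. Fix $\ell\ge1$ and let $q:=2^\ell$. Consider the following variant of the chain examples of Sturm (2000), with a scalar $x_0\ge0$, positive semidefinite $2\times2$ matrices $X_1,\dots,X_\ell$, and one free variable $z$:

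$$\begin{aligned}\min\quad&(X_1)_{11}\\ \text{s.t.}\quad&(X_j)_{22}=1&&(1\le j\le\ell),\\ &(X_j)_{12}=(X_{j+1})_{11}&&(1\le j<\ell),\\ &(X_\ell)_{12}=z,\quad x_0=z.\end{aligned}\tag{20}$$

For fixed $z\ge0$, the least objective value is $z^q$. The optimal value is $0$ and $V^*=\{0\}$, so the growth condition holds with $\kappa=1$. The problem is strictly feasible and has bounded level sets. It therefore has a central path, which provides starting points with $r^1=0$.

Call a sequence of points for (20) a *regularized sequence* if, for some $\zeta\in(0,1]$ and all $k$:

- $x^k,s^k\in\operatorname{int}K$, $r_x^k=0$ and $r_y^k=0$;
- $x_0^ks_0^k\ge\zeta\,(x^k)^Ts^k$;
- $r^{k+1}=(1-\alpha_k)r^k-\delta_{k+1}(z^{k+1}-z^k)$, with $\alpha_k\in[0,1]$ and all $\delta_k>0$.

The second condition holds in every wide neighborhood. The third holds for any step of length at most one along a direction satisfying the equation of Mészáros, whatever its scaling, centering term or corrector.

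**Theorem 6.1.** *Consider a regularized sequence for (20) whose best objective error converges linearly, that is, $\bar e_k=O(\tau^k)$ for some $\tau\in(0,1)$. Let $C:=(2/\zeta)^q$.*

*(a) If $z^1+r^1/\delta_1>0$ and $\delta_{k+1}\ge(1-\alpha_k)\delta_k$ for all $k$, then*

$$\liminf_{k\to\infty}\frac{\delta_{k+1}}{\bar e_k^{\,1-2/q}}\le\frac{qC}{\log(1/\tau)}.$$

*(b) If $(x^k)^Ts^k$ is nonincreasing and $|r^k|\le\beta\,(x^k)^Ts^k$ for some $\beta>0$ and all $k$, then*

$$\liminf_{k\to\infty}\frac{\delta_{k+1}}{\bar e_k^{\,1-1/q}}<\infty.$$

*Proof.* Fix an iterate, and write $t:=x^Ts$. Every primal feasible $(x',z')$ has objective value $b^Ty+s^Tx'+rz'$. Choose $z':=2z/\zeta$, and choose $x'$ with objective value $(z')^q=Cz^q$. Then $s^Tx'\ge s_0z'\ge2t$. Subtracting the objective value of the iterate, which is nonnegative, gives

$$Cz^q\ge t+(2/\zeta-1)\,rz.$$

Since $1\le2/\zeta-1\le2/\zeta$, it follows that

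$$r\le Cz^{q-1},\qquad t\le Cz^q+2|r|z/\zeta.\tag{21}$$

(a) Let $\bar z^j:=z^j+r^j/\delta_j$ and $m_k:=\min_{j\le k}\min\{z^j,\bar z^j\}$. By (8) and the hypothesis, $\bar z^{k+1}$ is a convex combination of $z^k$ and $\bar z^k$. Hence $\bar z^{k+1}\ge m_k$. It follows that $m_k>0$ and $\bar e_k\ge m_k^q$ for all $k$.

Suppose that $\delta_{k+1}\ge T\bar e_k^{\,1-2/q}$ for some $T>0$ and all large $k$. For such $k$, either $m_{k+1}=m_k$, or $m_{k+1}=z^{k+1}<m_k$. In the latter case, (21) gives

$$m_k\le\bar z^{k+1}\le m_{k+1}+\frac{Cm_{k+1}^{q-1}}{Tm_k^{q-2}}\le\Big(1+\frac CT\Big)m_{k+1}.$$

Thus $\bar e_k$ is at least a positive multiple of $\exp(-qCk/T)$. This forces $T\le qC/\log(1/\tau)$.

(b) Now let $m_k:=\min_{j\le k}z^j$ and $t_k:=(x^k)^Ts^k$. Since $m_k^q\le\bar e_k\to0$, we have $m_k\le\zeta/(4\beta)$ for large $k$. Apply (21) at an index $j\le k$ that attains $m_k$. This gives $t_j\le Cm_k^q+t_j/2$, and hence $t_k\le t_j\le2Cm_k^q$.

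Suppose that the limit inferior is infinite. For any $T>4\beta C$ and all large $k$, we then have $\delta_{k+1}\ge Tm_k^{q-1}$, and so

$$|z^{k+1}-z^k|\le\frac{|r^k|+|r^{k+1}|}{\delta_{k+1}}\le\frac{2\beta t_k}{Tm_k^{q-1}}\le\frac{4\beta C}{T}\,m_k.$$

Therefore $m_{k+1}\ge(1-4\beta C/T)\,m_k$ for all large $k$. For $T$ large enough, this contradicts $m_k^q=O(\tau^k)$. ∎

By (8), the condition $\delta_{k+1}\ge(1-\alpha_k)\delta_k$ says that the center is never extrapolated. It holds for constant $\delta$ and for Algorithm 1.

With the standard barrier and $r^1=0$, Algorithm 1 generates a regularized sequence with $\zeta=0.98/\nu$. This sequence converges linearly, by (5), (6), (15) and (16). Corollary 5.1(ii) shows that $\delta_{k+1}$ is at least a constant times $\bar e_k^{\,1-2/q}$. By Theorem 6.1(a), this order is the largest possible in the class.

Part (b) covers the semidefinite version of the algorithm of Anjos and Burer, because of (9). For $q=2$, that algorithm cannot both converge linearly on (20) and keep $\delta_k$ bounded away from zero. Algorithm 1 does both.

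## 7 Conclusion and Future Research

We have given a closed-form update for the regularization of Mészáros. On problems that have a solution, and from the starting points of Section 2.1, it reaches accuracy $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps. This answers the question of Anjos and Burer. The update also keeps $\delta$ above a fixed fraction of the smaller of its initial value and the error-bound constant along the iterates. On the problems (20), the resulting order of $\delta$ is optimal within the class of Theorem 6.1(a).

Several questions remain. A long-step or predictor-corrector version would be needed for a meaningful computational comparison. It would be useful to quantify the benefit of a large $\delta$ in finite precision. Finally, Theorem 6.1(a) does not cover methods that extrapolate the center, and we do not know the largest order of $\delta$ that such methods can sustain.
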